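# On Keeping Short Explanations on the Paths of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction of a decision tree (DT) can be explained with literals from the path that the instance follows, or with arbitrary literals of the instance. Only the first kind of explanation depends on how the tree is built. This paper asks how large an equivalent DT must be for its paths to contain short explanations. Suppose that every point of feature space has a PI-explanation of size at most $k$, and let $q\ge k^5$. We show that some DT of depth at most $q$ offers path-restricted explanations of size $O(k+k^2/\log q)$ on almost all of feature space. This is optimal up to a constant factor, even among DTs with $2^q$ paths. In particular, path-restricted explanations of size $O(k)$ can require doubly exponentially many paths, for a classifier that has a DT of depth $O(k)$. We also show that a DT with $s$ paths and depth $d$ can be extended to depth $2d^4s^{1/t}$ so that every point has a path-restricted explanation within a factor $t$ of its shortest explanation. The exponent $1/t$ is optimal for every integer $t\geq1$.

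## 1 Introduction

The path that an instance follows in a decision tree (DT) is the most immediate explanation of its prediction. Izza, Ignatiev and Marques-Silva [12] showed that a path can be much longer than a PI-explanation, i.e. a subset-minimal set of literals that entails the prediction. They also distinguished *path-restricted* PI-explanations, obtained by deleting literals from the path, from *path-unrestricted* ones, which may use any literal of the instance. A path-restricted explanation mentions only tests that the tree performed, and it is valid for every instance on the path. If features are measured on demand, it is the only kind available.

This paper investigates what the restriction costs when the tree can be redesigned. Suppose that every point has an explanation with at most $k$ literals. Is there an equivalent DT, of reasonable size, whose paths contain explanations of about that length? The paths may be as redundant as we wish, since redundant literals can be deleted afterwards.

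Known results cover two extremes. There is always a DT of depth $k^2$ [6,8], and so its paths contain explanations of size at most $k^2$. Also, the classifier depends on only $O(4^k)$ features [19], and testing all of them places the shortest explanations on the paths. We determine the trade-off between these extremes. With depth $q\ge k^5$, or with $2^q$ paths, the size of path-restricted explanations that can be guaranteed on most of feature space is

$$\Theta\!\left(k+\frac{k^2}{\log q}\right).$$

The upper bound holds outside a $2^{-k}$ fraction of feature space, and the lower bound holds outside a $1/q$ fraction. Thus, every point may have a short explanation while no tree of moderate size displays one, except on a negligible set of points.

We then consider guarantees that admit no exceptional points. The depth needed for every path to contain an explanation of size at most $tk$ lies between $2^{\Omega(k/t)}$ and $2^{O((k/t)\log 2t)}$, for $1\le t\le k$. For a shallow DT with $s$ paths, the depth needed to approximate the shortest explanation of each point within a factor $t$ is $s^{1/t+o(1)}$ in the worst case.

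Section 2 fixes notation and discusses earlier work. Section 3 proves the lower bound. Section 4 gives a procedure for extending a DT, which yields the matching upper bound. Section 5 treats guarantees for all points, and Section 6 concludes.

## 2 Preliminaries

**Classifiers and decision trees.** A classifier is a function $\mu:\{0,1\}^n\to\{\ominus,\oplus\}$. A *term* $E$ is a consistent set of literals $(x_i=v_i)$, and $\mathrm{var}(E)$ is its set of features. A term *entails* a class $\pi$ if $\mu$ equals $\pi$ on all points consistent with the term. Two terms that entail different classes contain opposite literals on some feature.

Each non-terminal node of a DT tests one feature. Without loss of generality, no feature is tested twice on a path, and we identify a path with its term. Two DTs are *equivalent* if they compute the same classifier. A DT of depth at most $q$ has at most $2^q$ paths. Fractions of feature space refer to the uniform distribution, logarithms are in base 2, and $[r]=\{1,\dots,r\}$.

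**PI-explanations.** A term is *sufficient* for a point $\mathbf v$ if it is consistent with $\mathbf v$ and entails $\mu(\mathbf v)$. A *PI-explanation* of $\mathbf v$ is a subset-minimal sufficient term [18]. We write $\mathrm{xp}(\mathbf v)$ for the least size of a PI-explanation of $\mathbf v$. Given a DT $\mathcal T$ for $\mu$, we write $\mathrm{xp}_{\mathcal T}(\mathbf v)$ for the least size of one that is contained in the path of $\mathbf v$. The *width* of $\mu$, also known as its certificate complexity, is $\max_{\mathbf v}\mathrm{xp}(\mathbf v)$.

**Example 1.** Let $\mu$ predict $\oplus$ iff $(x_1\wedge x_2)\vee x_3$. Let $\mathcal T$ evaluate the conjunction first, and test $x_3$ only if it fails. The path of $\mathbf v=(1,1,1)$ is $\{(x_1=1),(x_2=1)\}$, which has no redundant literal. Hence $\mathrm{xp}_{\mathcal T}(\mathbf v)=2$, although $\mathrm{xp}(\mathbf v)=1$. Here, testing $x_3$ first removes the gap. Section 3 shows that in general there is no cheap repair.

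**Contrastive explanations.** For a set of features $B$, let $\mathbf v^B$ be $\mathbf v$ with the features in $B$ flipped. A *contrastive explanation* (CXp) of $\mathbf v$ is a subset-minimal $B$ with $\mu(\mathbf v^B)\ne\mu(\mathbf v)$. By definition, a term $E$ consistent with $\mathbf v$ is sufficient iff $\mathrm{var}(E)$ meets every CXp of $\mathbf v$ (see [11]). We write $\nu(\mathbf v)$ for the number of CXps of $\mathbf v$.

**Known results.** We use Hoeffding's bound $\Pr[\mathrm{Bin}(r,1/2)\le r/2-\lambda]\le e^{-2\lambda^2/r}$, for $\lambda\ge0$, and two further facts.

**Fact 1** ([6]; see [8]). *A classifier of width at most $k$ has a DT of depth at most $k^2$.*

**Fact 2** (skew Bollobás inequality [10]). *Let $B_1,\dots,B_M$ be sets of size at most $b$, and let $U_1,\dots,U_M$ be sets of size at most $u$. If $B_i\cap U_i=\emptyset$ for all $i$, and $B_i\cap U_j\neq\emptyset$ for all $i<j$, then $M\le\binom{u+b}{b}$.*

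**Related work.** An example in [12] shows that a PI-explanation need not lie on the path. The same authors later studied path explanations in detail, and proved that minimum-size DTs can have redundant paths [13]. Ji and Darwiche [14] point out that equivalent DTs can have different path explanations. Computing a shortest explanation for a given DT is NP-hard [3]. We know of no earlier lower bound on the gap between $\mathrm{xp}_{\mathcal T}$ and $\mathrm{xp}$ that holds for all equivalent trees of bounded size.

In the language of query complexity, we study the search for a short certificate of a known function on an unknown input. This differs from certifying a known input of an unknown function [5], and from the certification of a fixed public input [15]. Search problems can have short witnesses and yet need deep trees [16]. The difficulty in our setting is that the witnesses must be certificates of a total function, which always has a shallow tree by Fact 1.

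Our lower bound combines such a search problem with a random sampler (cf. [20]) and with cheat sheets [1]. Ben-David and Kothari [4] also use cheat sheets that store running totals, and an argument based on an untouched sheet, to separate randomized query complexity from certificate complexity. Our upper bound uses the disjoint-family dichotomy of the sunflower lemma [9]. Its closest relative is the work of Bucić, Korándi and Sudakov [7] on $k$-uniform hypergraphs in which any $q$ edges have a cover of size $k$. For $k<q\le e^{k/2}$, they place the largest possible cover number between $\Omega(k^2/\log q)$ and $O(k^2\log k/\log q)$, with refinements near the ends of the range. They too rely on Bollobás's inequality.

## 3 Paths May Not Contain Short Explanations

For an integer $k\ge2$ and a real $q\ge k^5$, let

$$L=L(k,q)=k+\frac{k^2}{\log q}.$$

This section proves the following result. We have not optimized the constant.

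**Theorem 1.** *Let $\gamma=2^{-22}$. For all $k\ge2$ and $q\ge k^5$, there is a classifier $\mu$ of width at most $k$ such that:*

1. *$\mu$ has a DT of depth at most $L$;*
2. *every DT $\mathcal T$ for $\mu$ with at most $2^q$ paths satisfies $\mathrm{xp}_{\mathcal T}(\mathbf v)\ge\gamma L$ on all but a $1/q$ fraction of feature space.*

The features will include a list of words, so long that two of the words must be equal. A suitable pair of equal words names a small sample of the other features, and this sample is the basis of a short explanation. A tree that does not find two equal words cannot use such explanations.

**Parameters.** Fix a multiple $m\ge64$ of 4, and an integer $h$ with $1\le h\le2^{m/2}$. Let $R=2^\beta$ be the power of two with

$$hm/64<R\le hm/32 .$$

Note that $1\le\beta\le m$. Let $\delta$ denote Hamming distance.

Fix a code $\mathcal C\subseteq\{0,1\}^{8m}$ with $2^m$ codewords at pairwise distance greater than $2m$. It can be chosen greedily, because a ball of radius $2m$ contains at most an $e^{-m}$ fraction of $\{0,1\}^{8m}$.

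Let $Z$ be a Boolean $h\times8m$ matrix, with rows $Z_1,\dots,Z_h$. We say that $Z$ is *close* to $c\in\mathcal C$ if $\sum_i\delta(Z_i,c)<R$. A matrix is close to at most one codeword, since closeness to $c$ and $c'$ gives $h\,\delta(c,c')<2R<2hm$.

**Sampling a matrix.** Let $J$ be the set of two-element subsets of $\{0,\dots,2^m\}$, which we call *pairs*. Then $|J|\le4^m$. Each pair $j$ is assigned a map $\varphi_j:[8m]\to[h]$. The *$j$-sample* of $Z$ is the string of length $8m$ that takes from each column $u$ the entry in row $\varphi_j(u)$. Let $\mathrm{dec}_j(Z)$ be the codeword nearest to this sample, with ties broken by a fixed rule. If $Z$ is close to $c$, we call $j$ *misleading* for $Z$ when $\mathrm{dec}_j(Z)\ne c$.

**Lemma 1.** *The maps $\varphi_j$ can be chosen so that every matrix that is close to a codeword has fewer than $8h$ misleading pairs.*

*Proof.* Choose all values $\varphi_j(u)$ independently and uniformly. Fix $Z$ close to $c$, and let $p_u$ be the fraction of rows that differ from $c$ in column $u$. Then $\sum_up_u<R/h\le m/32$.

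A sample that differs from $c$ in fewer than $m$ positions is decoded to $c$. Hence, a given pair is misleading with probability at most

$$\sum_{S\subseteq[8m],\,|S|=m}\ \prod_{u\in S}p_u\ \le\ \frac{(m/32)^m}{m!}\ \le\ (e/32)^m\ <\ 8^{-m}.$$

These events are independent for different pairs. The probability that $Z$ has at least $8h$ misleading pairs is therefore less than $(4^m8^{-m})^{8h}=2^{-8hm}$. There are only $2^{8hm}$ matrices, so a union bound completes the proof. ∎

**The classifier.** Fix maps as in Lemma 1. The features of $\mu_{h,m}$ consist of $2^m+1$ *words* $y_0,\dots,y_{2^m}$, of $m$ bits each, and of $h$ disjoint *blocks*. A pair *collides* if the two words that it indexes are equal. At every point, at least one pair collides.

Each block consists of an $h\times8m$ matrix $Z$ and of one *record* for each $c\in\mathcal C$. The record of $c$ holds $h$ numbers $W_{c,1},\dots,W_{c,h}\in\{0,\dots,R-1\}$, of $\beta$ bits each. With $W_{c,0}=0$, the record is *correct* if the following equations hold over the integers:

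$$W_{c,i}=W_{c,i-1}+\delta(Z_i,c)\qquad(i=1,\dots,h).\tag{1}$$

Given $Z$, the record of $c$ can be filled in correctly iff $Z$ is close to $c$. In particular, a block has at most one correct record.

A block *fires* if, for every colliding pair $j$, the record of $\mathrm{dec}_j(Z)$ is correct. The classifier $\mu_{h,m}$ predicts $\oplus$ iff some block fires. Since some pair collides, and at most one record is correct, a block fires iff

> $(*)$ $Z$ is close to some codeword $c$, the record of $c$ is correct, and no pair that is misleading for $Z$ collides.

**Lemma 2.** *The classifier $\mu_{h,m}$ has width at most $20hm$, and it has a DT of depth at most $25h^2m$.*

*Proof.* Suppose first that the prediction is $\oplus$, and take a block that satisfies $(*)$. Fix its matrix and its correct record. For each misleading pair, fix one position of the two words at which they differ. These literals entail $(*)$, and there are at most $8hm+h\beta+16h\le20hm$ of them.

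Suppose next that the prediction is $\ominus$. For each block, there are a colliding pair $j$ and an index $i$ such that (1) fails for $c=\mathrm{dec}_j(Z)$. Fix the two words of $j$, the $j$-sample of $Z$, the row $Z_i$, and the numbers $W_{c,i-1}$ and $W_{c,i}$. These literals entail that the block does not fire, and there are at most $2m+8m+8m+2\beta\le20m$ of them. The union over the $h$ blocks is sufficient.

Finally, a DT can check $(*)$ for each block in turn. It reads $Z$ and, if $Z$ is close to some $c$, it reads the record of $c$ and the words of all misleading pairs. This takes at most $8hm+hm+16hm=25hm$ tests per block. ∎

**Explanations without a collision.** A term *touches* a word, or a record, if it has a literal on one of its bits.

**Lemma 3.** *Let $\mu_{h,m}(\mathbf v)=\ominus$, and let $E$ be sufficient for $\mathbf v$. Suppose that $E$ touches at most $2^{m-1}$ words, and that these words have pairwise distinct values in $\mathbf v$. Then $|E|\ge hR$.*

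*Proof.* Otherwise, $E$ has fewer than $R$ literals in some block. This block has $2^m\ge R$ records, so the record of some codeword $c$ is untouched. We modify $\mathbf v$ without changing any feature of $E$.

First, set each entry of the block's matrix $Z$ that $E$ leaves free to the bit of $c$ in its column. Fewer than $R$ entries now disagree with $c$, so $Z$ is close to $c$. Second, fill in the record of $c$ correctly.

Third, consider the words that belong to misleading pairs of the new matrix. There are at most $16h$ of them. Give the untouched ones values that differ from each other and from the values of all touched words. This is possible because $2^{m-1}+16h\le2^m$. Touched words keep their values, so no misleading pair collides.

The new point is consistent with $E$, and the block satisfies $(*)$. This contradicts the assumption that $E$ entails $\ominus$. ∎

**Proposition 1.** *Let $Q=2^{m/4}$. Every DT $\mathcal T$ for $\mu_{h,m}$ with at most $2^Q$ paths satisfies $\mathrm{xp}_{\mathcal T}(\mathbf v)>h^2m/64$ on all but a $4\cdot2^{-m/2}$ fraction of feature space.*

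*Proof.* Let $\mathbf v$ be uniform. We bound the probabilities of three events.

(a) *The prediction is $\oplus$.* For a fixed block and codeword, $\sum_i\delta(Z_i,c)$ has distribution $\mathrm{Bin}(8hm,1/2)$. It is below $R\le hm$ with probability at most $e^{-2hm}$. So this event has probability at most $h2^me^{-2hm}\le2^{-m}$.

(b) *The path of $\mathbf v$ has more than $2Q$ literals.* Each such path is followed with probability less than $2^{-2Q}$. So this event has probability at most $2^{-Q}\le2^{-m}$.

(c) *Two words touched by the first $2Q$ tests are equal.* Reveal a word in full when the tree first tests one of its bits. At that moment, the word is uniform and independent of everything revealed earlier. So this event has probability at most $\binom{2Q}{2}2^{-m}\le2\cdot2^{-m/2}$.

If none of these events occurs, then the prediction is $\ominus$ and the path touches at most $2Q\le2^{m-1}$ words, all with distinct values. Lemma 3 applies to every sufficient subset of the path, and gives $\mathrm{xp}_{\mathcal T}(\mathbf v)\ge hR>h^2m/64$. ∎

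*Proof of Theorem 1.* Let $m=16\lceil\log q\rceil$. Since $\log q\ge5$, we have $80\le m\le20\log q$.

If $k<20m$, then $L\le401k$. In this case the parity of $k$ features has the required properties, since all of its PI-explanations have size $k$.

Otherwise, let $h=\lfloor k/(20m)\rfloor$. Then $h\ge k/(40m)$ and $1\le h\le q\le2^{m/2}$. By Lemma 2, $\mu_{h,m}$ has width at most $k$, and a DT of depth at most $k^2/(16m)\le L$. Moreover, $2^{m/4}\ge q$ and $4\cdot2^{-m/2}\le1/q$. Since $k\ge\log q$, we also have $L\le2k^2/\log q$, and so

$$\frac{h^2m}{64}\ \ge\ \frac{k^2}{64\cdot1600\cdot20\log q}\ \ge\ 2^{-22}L .$$

Proposition 1 now gives the second property. ∎

Two cases of Theorem 1 deserve mention. For $q=k^5$, path-restricted explanations have size $\Omega(k^2/\log k)$ almost everywhere, which is nearly quadratic in the width. For $q=2^{\gamma k/t}$, with $t$ fixed and $k$ large, the classifier has a DT of depth $O(k)$. Nevertheless, a DT that offers path-restricted explanations of size at most $tk$ on even 1% of feature space has $2^{2^{\Omega(k)}}$ paths.

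The classifier $\mu_{h,m}$ predicts $\ominus$ almost everywhere, but this is not essential. Taking its exclusive-or with a fresh feature balances the classes, adds one to the width and the depth, and preserves the lower bound.

## 4 Placing Short Explanations on Paths

This section shows that Theorem 1 is tight.

**Theorem 2.** *For all $k\ge2$ and $q\ge k^5$, every classifier of width at most $k$ has a DT $\mathcal T$ of depth at most $q$ that satisfies $\mathrm{xp}_{\mathcal T}(\mathbf v)\le10L$ on all but a $2^{-k}$ fraction of feature space.*

The tree continues to test features after the prediction is known. It either finds a short explanation, or it finds many candidate explanations that are incomplete in disjoint ways. In the second case, the tested parts of a few candidates are together sufficient. How many are needed depends on the number of CXps, which we bound first.

**Counting contrastive explanations.** Part 1 of the next lemma is a form of Nisan's observation on minimal sensitive blocks [17]. Part 2 is also known [2,13].

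**Lemma 4.**

1. *If $B$ is a CXp of $\mathbf v$ and $G$ is sufficient for $\mathbf v^B$, then $B\subseteq\mathrm{var}(G)$. In particular, $|B|$ is at most the width of $\mu$.*
2. *If $\mu$ has a DT with $s$ paths, then $\nu(\mathbf v)\le s$ for all $\mathbf v$.*
3. *If $\mu$ has width at most $k$, then the average of $\nu(\mathbf v)$ over feature space is at most $2^k$.*

*Proof.* (1) Let $B'=B\cap\mathrm{var}(G)$. The point $\mathbf v^{B'}$ is consistent with $G$, so its class differs from $\mu(\mathbf v)$. By minimality, $B'=B$.

(2) Apply part 1 to the path of $\mathbf v^B$. It follows that $B$ is exactly the set of features on which this path disagrees with $\mathbf v$. So different CXps give different paths.

(3) For each point $\mathbf w$, fix a sufficient term $G_{\mathbf w}$ of size at most $k$. Map each pair $(\mathbf v,B)$, where $B$ is a CXp of $\mathbf v$, to $(\mathbf w,B)$ with $\mathbf w=\mathbf v^B$. This map is injective, and $B\subseteq\mathrm{var}(G_{\mathbf w})$ by part 1. Hence $\sum_{\mathbf v}\nu(\mathbf v)\le2^n2^k$. ∎

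**Extending a path.** Let $\rho$ be the term formed by the tests made so far. The *residual* of a term $A$ is the set of features $\mathrm{var}(A)\setminus\mathrm{var}(\rho)$. Algorithm 1 starts from a path $\rho$ with prediction $\pi$. Its other parameters are an integer $a\ge1$ and a real threshold $p>0$.

```
Algorithm 1: Extend(ρ, π, a, p)

1  repeat a times
2      Cand ← the terms of size ≤ a that entail π and are consistent with ρ
3      if some member of Cand is contained in ρ then return
4      Disj ← a maximal subfamily of Cand with pairwise disjoint residuals
5      if |Disj| > p then return
6      test all features in the residuals of Disj, and add the outcomes to ρ
```

The choice in line 4 follows a fixed rule. Thus, the algorithm describes a subtree that replaces the terminal node of the path, and whose terminal nodes all predict $\pi$. Each iteration makes at most $pa$ tests, so the subtree has depth at most $pa^2$.

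**Example 2.** Take the path $\{(x_1=1),(x_2=1)\}$ of Example 1, with $a=p=1$. The only candidate is $\{(x_3=1)\}$, so the algorithm tests $x_3$. The prediction does not depend on the outcome. However, the path of $(1,1,1)$ now contains its shortest explanation.

**Proposition 2.** *Let $a,b,t\ge1$ be integers, and let $\mu$ have width at most $b$. Let $\mathbf v$ be a point consistent with $\rho$ such that $\mathrm{xp}(\mathbf v)\le a$ and*

$$(p/b)^t\ \ge\ \min\left\{\nu(\mathbf v),\ \binom{ta+b}{b}\right\}.\tag{2}$$

*Then, after Algorithm 1 is run on $\mathbf v$, the term $\rho$ contains a PI-explanation of $\mathbf v$ of size at most $ta$.*

*Proof.* It is enough to find a sufficient term of size at most $ta$ inside $\rho$. This is immediate if the algorithm returns in line 3.

Let $A^*$ be a shortest PI-explanation of $\mathbf v$. It is a candidate in every iteration. If an iteration reaches line 6, then the residual of $A^*$ is non-empty. By maximality, it meets the residual of some member of Disj, and so it shrinks. Hence, if all $a$ iterations are completed, then $A^*\subseteq\rho$.

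It remains to consider a return in line 5. Let $A_1,\dots,A_r$ be the members of Disj, where $r>p$, and let $X_i=A_i\cap\rho$. Every literal of $A_i$ is either in $X_i$ or on a feature of its residual.

*Claim. Each CXp $B$ of $\mathbf v$ is disjoint from $\mathrm{var}(X_i)$ for at most $b$ indices $i$.*

To see this, let $G$ be sufficient for $\mathbf v^B$, with $|G|\le b$. The terms $G$ and $A_i$ entail different classes, so they have opposite literals on some feature. If $B$ is disjoint from $\mathrm{var}(X_i)$, then both $X_i$ and $G$ are consistent with $\mathbf v^B$. That feature must then lie in the residual of $A_i$. The residuals are pairwise disjoint and $|G|\le b$, which proves the claim.

For a tuple $\tau=(i_1,\dots,i_t)\in[r]^t$, let $X_\tau=X_{i_1}\cup\dots\cup X_{i_t}$ and $U_\tau=\mathrm{var}(X_\tau)$. Each $X_\tau$ is a subset of $\rho$ of size at most $ta$. Suppose that none of them is sufficient. Then each $U_\tau$ is disjoint from some CXp of $\mathbf v$.

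Build a sequence as follows. At step $j$, choose a tuple $\tau_j$ such that $U_{\tau_j}$ meets each of $B_1,\dots,B_{j-1}$. Then choose a CXp $B_j$ that is disjoint from $U_{\tau_j}$. The sets $B_j$ are distinct, so the process stops after some number $M\le\nu(\mathbf v)$ of steps. By Lemma 4(1) and Fact 2, we also have $M\le\binom{ta+b}{b}$.

When the process stops, every $U_\tau$ is disjoint from some $B_j$. By the claim, each $B_j$ accounts for at most $b^t$ tuples. Hence $M\ge r^t/b^t>(p/b)^t$, which contradicts (2). ∎

*Proof of Theorem 2.* Let $t=\lceil10k/\log q\rceil$, so that $tk\le10L$ and $4^{k/t}\le q^{1/5}$. Start from the DT of Fact 1, and extend every path with $a=k$ and $p=k\,4^{k/t}$. The resulting depth is at most

$$k^2+k^34^{k/t}\ \le\ k^4q^{1/5}\ \le\ q .$$

With $b=k$, condition (2) holds whenever $\nu(\mathbf v)\le4^k$. By Lemma 4(3) and Markov's inequality, this fails on at most a $2^{-k}$ fraction of feature space. At all other points, Proposition 2 gives $\mathrm{xp}_{\mathcal T}(\mathbf v)\le tk$. ∎

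## 5 Guarantees for All Points

Theorem 2 allows a small set of exceptional points. This section considers two requirements that allow none.

**A common bound for all paths.** Let $\Phi(k,t)$ be the least $D$ such that every classifier of width at most $k$ has a DT of depth at most $D$ in which every path contains a PI-explanation of size at most $tk$.

**Theorem 3.** *For all integers $k\ge2$ and $1\le t\le k$,*

$$2^{\gamma k/(5t)}\ \le\ \Phi(k,t)\ \le\ k^4\big(e(t+1)\big)^{k/t}.$$

*Proof.* For the upper bound, extend the DT of Fact 1 with $a=k$ and $p=k\,(e(t+1))^{k/t}$. Since $\binom{tk+k}{k}\le(e(t+1))^k$, condition (2) holds at every point with $b=k$. The depth is at most $k^2+pk^2$, which is within the stated bound.

For the lower bound, let $q=2^{\gamma k/t}$. If $q\ge k^5$, then $\gamma L(k,q)>tk$, and Theorem 1 gives $\Phi(k,t)>q$. Otherwise $\Phi(k,t)\ge k>q^{1/5}$, because the parity of $k$ features requires depth $k$. ∎

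The two exponents differ by a factor of $O(\log 2t)$. We do not know which of them is closer to the truth.

**Approximating each shortest explanation.** A point may have an explanation that is much shorter than the width. We call a DT $\mathcal T$ *$t$-faithful* if $\mathrm{xp}_{\mathcal T}(\mathbf v)\le t\cdot\mathrm{xp}(\mathbf v)$ for every $\mathbf v$. For this requirement, we measure the cost against the size of a given tree, and we obtain the exact exponent.

**Theorem 4.** *Let $t\ge1$ be an integer.*

1. *Every DT with $s$ paths and depth $d\ge1$ can be extended to an equivalent $t$-faithful DT of depth at most $2d^4s^{1/t}$.*
2. *For every $\varepsilon>0$, there are DTs with an arbitrarily large number $s$ of paths, and with depth at most $s^\varepsilon$, for which every equivalent $t$-faithful DT has at least $2^{s^{1/t-\varepsilon}}$ paths, and hence depth at least $s^{1/t-\varepsilon}$.*

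*Proof.* (1) The width is at most $d$, and $\nu(\mathbf v)\le s$ by Lemma 4(2). So condition (2) holds at every point with $b=d$ and $p=d\,s^{1/t}$. Extend each path by running Algorithm 1 for $a=1,\dots,d$ in turn. This adds at most $d^3p=d^4s^{1/t}$ levels. By Proposition 2, the run with $a=\mathrm{xp}(\mathbf v)$ gives the required explanation of $\mathbf v$. The case $\mathrm{xp}(\mathbf v)=0$ is trivial.

(2) Fix an integer $\kappa\ge1$ so large that $\ell=t(\kappa+2)$ satisfies $1/\ell<\varepsilon$ and $\kappa/(\ell+1)>1/t-\varepsilon$. Let $N>\ell$ be a large power of two. The features are:

- $\ell$ pointers of $\log N$ bits each, whose values form a set $P\subseteq[N]$;
- the features $x_1,\dots,x_N$;
- two features $y_S$ and $y'_S$ for each $\kappa$-element set $S\subseteq[N]$.

The prediction is $\oplus$ iff

$$\bigvee_{i\notin P}x_i\ \vee\ \bigvee_{S\subseteq P,\ |S|=\kappa}(y_S\wedge y'_S).$$

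Consider the DT that reads all the pointers, and then scans the $x_i$ with $i\notin P$ until it meets a 1. If it meets none, it reads the $O(1)$ features $y_S,y'_S$ with $S\subseteq P$. This DT has depth $O(N)$, and its number of paths satisfies $N^\ell\le s=O(N^{\ell+1})$. Its depth is therefore at most $s^\varepsilon$ for large $N$.

Let $V$ be the set of points at which every $x_i$ is 1 and every pointer bit is 0. All of them have prediction $\oplus$. Call a term of the form $\{(y_S=1),(y'_S=1)\}$ a *match*. If $\mathbf v\in V$ satisfies the match for $S$, then this match and the literals $(x_i=1)$, $i\in S$, are together sufficient. Indeed, for any values of the pointers, either $S\subseteq P$ or some $i\in S$ lies outside $P$. So $\mathrm{xp}(\mathbf v)\le\kappa+2$.

In contrast, let $E$ be a term of size at most $\ell$ that contains no match. If $E$ fixes $u$ of the features $x_i$, then it leaves at least $u$ pointers entirely free. Direct these pointers to those $u$ indices, and set all other free features to 0. The prediction is then $\ominus$, so $E$ does not entail $\oplus$. Consequently, in a $t$-faithful DT, every point of $V$ that satisfies a match follows a path that contains a match.

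Now consider the $2^{\binom N\kappa}$ points of $V$ with $y'_S=1-y_S$ for all $S$. None of them satisfies a match, so none of their paths contains one. Suppose that two of them share a path. Their coordinatewise disjunction then follows the same path, lies in $V$, and satisfies a match, which is a contradiction. Hence, a $t$-faithful DT has at least $2^{\binom N\kappa}$ paths. Finally, $\binom N\kappa=\Omega(s^{\kappa/(\ell+1)})$, which exceeds $s^{1/t-\varepsilon}$ for large $N$. ∎

## 6 Conclusions

Deleting redundant literals from a path cannot recover an explanation whose features the tree never tested. This paper shows that choosing a better tree need not remove the problem. For classifiers of width $k$ and trees with $2^q$ paths, $q\ge k^5$, the best guarantee on path-restricted explanations over most of feature space is $\Theta(k+k^2/\log q)$. For a shallow tree with $s$ paths, approximating every shortest explanation within a factor $t$ costs depth $s^{1/t+o(1)}$ in the worst case.

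Two questions remain. The first is to close the logarithmic gap between the exponents in Theorem 3. The second concerns computation: Algorithm 1 bounds the number of tests, but it enumerates all short implicants in order to choose them. It would be useful to know which guarantees can be met when each test must be chosen in polynomial time.
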